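# Short Proofs of the Limitations of Retraining under Performativity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kabra and Patel (2024) showed that retraining is suboptimal under linear performative shifts, that finite samples keep it from converging, and that regularization addresses both failures. We give short, self-contained proofs of their results. Their formula for the suboptimality gap follows from one sum-of-squares identity, without solving for the optimal model. Their convergence theorem for regularized empirical retraining follows from one scalar inequality, which covers both of their schedules. The same arguments give the exact range of validity of two claims that were stated too broadly.

## 1 Introduction

A deployed model can change the population whose behavior it predicts. Perdomo et al. (2020) describe this feedback by letting each parameter $\theta\in\mathbb R^d$ induce its own data distribution $\mathcal D(\theta)$. A model is then judged by its *performative risk*
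$$\mathrm{PR}(\theta):=\mathbb E_{z\sim\mathcal D(\theta)}[\ell(z;\theta)].\tag{1}$$
We write $\Theta_{\rm PO}$ for the set of minimizers of $\mathrm{PR}$, the *performatively optimal* models, and $\Theta_{\rm Stat}$ for its set of stationary points.

A learner who does not know $\mathcal D(\cdot)$ can still refit to the data produced by the last deployment. This is *repeated risk minimization* (R-RM):
$$\theta_t\in\arg\min_\theta\ \mathbb E_{z\sim\mathcal D(\theta_{t-1})}[\ell(z;\theta)].\tag{2}$$
Its fixed points, the *performatively stable* models, form the set $\Theta_{\rm PS}$. When these sets are singletons, we call their elements $\theta_{\rm PO}$ and $\theta_{\rm PS}$.

Kabra and Patel (2024) prove five theorems about retraining with quadratic losses. Their main negative result is an exact formula for $\mathrm{PR}(\theta_{\rm PS})-\mathrm{PR}(\theta_{\rm PO})$ (Theorem 2.3). Their main convergence result says that regularization removes the error caused by finite samples (Theorem 4.2). We prove both at full strength, and the other three follow from the same calculations. Our theorem numbers agree with theirs. The proofs are in the appendix and invoke no outside results.

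Two of the original claims need correction. Theorem 4.1 is false without a contraction condition, and we prove it under the necessary and sufficient one. Theorem 4.2 lists the fractional sample size $N_t=1/t$ as an example, and that example fails (Proposition 4.3).

## 2 The Retraining Gap Comes from a Right Triangle

All the results concern the following family of shifts.

**Definition 2.1** (Linear shifts; Miller et al., 2021). Let $z_0$ be a random vector with $\mathbb E[z_0]=0$ and $\mathbb E[z_0z_0^\top]=I$. The map $\mathcal D$ is a *linear shift* if $\mathcal D(\theta)$ is the law of $m(\theta)+S(\theta)z_0$, where $m:\mathbb R^d\to\mathbb R^d$ and $S:\mathbb R^d\to\mathbb R^{d\times d}$ are affine.

Kabra and Patel also require every $S(\theta)$ to have full rank. We do not impose this, since a nonconstant scalar $S$ vanishes somewhere. Full rank will matter only at $\theta_{\rm PS}$, and only for the strict inequality in Theorem 2.3.

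Take $\ell(z;\theta)=\frac12\|\theta-z\|_A^2$ with $A$ positive definite. Since $z_0$ is centered, expanding the square gives the usual bias–variance decomposition
$$2\,\mathbb E_{z\sim\mathcal D(\varphi)}[\ell(z;\theta)]=\|\theta-m(\varphi)\|_A^2+\operatorname{tr}\big(S(\varphi)^\top A\,S(\varphi)\big).\tag{3}$$
Hence R-RM is the iteration $\theta_t=m(\theta_{t-1})$, and $\Theta_{\rm PS}$ is the zero set of the *bias*
$$b(\theta):=\theta-m(\theta).$$
If the variance term is constant, zero bias is also optimal.

**Theorem 2.2** (Mean shifts). *Let $S$ be constant, let $m(\theta)=\mu_0+M\theta$ with $\|M\|_{\rm op}<1$, and let $\ell(z;\theta)=\frac12\|\theta-z\|_A^2$. Then $\Theta_{\rm PO}=\Theta_{\rm PS}=\Theta_{\rm Stat}$.*

If the variance depends on the model, it pays to accept some bias in return for less variance. Retraining does not make this trade.

**Theorem 2.3** (Linear shifts, scalar setting). *Let $d=1$, $m(\theta)=\mu_0+\mu\theta$ and $S(\theta)=\sigma_0+\sigma\theta$, with $\sigma_0,\sigma>0$ and $\mu<1$. Let $\ell(z;\theta)=\frac12(\theta-z)^2$. Then $\theta_{\rm PS}$ and $\theta_{\rm PO}$ exist, are unique, and satisfy*
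$$\mathrm{PR}(\theta_{\rm PS})-\mathrm{PR}(\theta_{\rm PO})=\frac{\sigma^2}{(1-\mu)^2}\,\mathrm{PR}(\theta_{\rm PO}).$$
*The gap is positive if and only if $S(\theta_{\rm PS})\ne0$. In particular, it is positive under the full-rank assumption.*

Here is the picture behind the proof. As $\theta$ varies, the point $(b(\theta),S(\theta))$ moves along a line of slope $k=\sigma/(1-\mu)$, and $2\,\mathrm{PR}(\theta)$ is its squared distance from the origin. The stable model lies where this line crosses the vertical axis. The optimal model lies at the foot of the perpendicular from the origin. These two points and the origin form a right triangle with angle $\arctan k$ at the origin, so the two risks are in the ratio $1+k^2$.

The original proof solves for both models, evaluates both risks as rational functions of four parameters, and factors their difference. Appendix B replaces these steps with one identity. It also explains why $\mu_0$ and $\sigma_0$ are absent from the ratio: they translate the line without turning it.

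## 3 One Scalar Recursion Governs Empirical Retraining

Now suppose that round $t$ supplies only a fresh i.i.d. batch $z^{(t)}_1,\dots,z^{(t)}_{N_t}$ from $\mathcal D(\theta_{t-1})$. We work with the model
$$m(\theta)=\mu_0+\mu\theta,\qquad S(\theta)=\sigma_0I_d,\qquad \ell(z;\theta)=\tfrac12\|\theta-z\|^2,\tag{4}$$
where $\mu\ne1$ is a scalar. Here $\theta_{\rm PS}=\theta_{\rm PO}=\mu_0/(1-\mu)$ by (3). Fix an initialization $\theta_0$, batch sizes $N_t$ and weights $\lambda_t\ge0$, and set
$$\theta_t=\arg\min_\theta\ \frac1{N_t}\sum_{i=1}^{N_t}\ell(z_i^{(t)};\theta)+\frac{\lambda_{t-1}}2\|\theta-\theta_{t-1}\|^2.\tag{5}$$
Following Kabra and Patel, we call this *regularized repeated empirical risk minimization* (Reg-R-ERM), and R-ERM when all the weights vanish. Convergence to $\theta_{\rm PS}$ means that
$$V_t:=\mathbb E\|\theta_t-\theta_{\rm PS}\|^2\longrightarrow0.$$

The original proofs expand $\theta_t$ in terms of all past noise vectors and then square. We square after a single step.

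**Lemma 3.1** (One-step error). *In model (4), the iterates (5) satisfy*
$$(\lambda_{t-1}+1)^2\,V_t=(\lambda_{t-1}+\mu)^2\,V_{t-1}+\frac{d\sigma_0^2}{N_t}.\tag{6}$$

With no regularization and a fixed batch size, the last term puts a floor under the error.

**Theorem 3.2** (Mean shifts, finite samples). *In model (4), R-ERM with $\theta_0=0$ and $N_t=N$ satisfies*
$$V_T=\|\mu_0\|^2\frac{\mu^{2T}}{(1-\mu)^2}+\frac{d\sigma_0^2}{N}\cdot\frac{1-\mu^{2T}}{1-\mu^2},$$
*where the last fraction is read as $T$ if $\mu=-1$. If $\sigma_0\neq0$, R-ERM does not converge to $\theta_{\rm PS}$.*

## 4 Regularization Moves the Fixed Point and Absorbs the Noise

We first return to the gap of Theorem 2.3. Adding a ridge penalty to (2) gives *regularized repeated risk minimization* (Reg-R-RM):
$$\theta_t\in\arg\min_\theta\ \mathbb E_{z\sim\mathcal D(\theta_{t-1})}[\ell(z;\theta)]+\frac\lambda2\theta^2.\tag{7}$$

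**Theorem 4.1** (Covariance shift, with regularization). *In the setting of Theorem 2.3, let*
$$\lambda=\lambda^*:=\frac{\sigma\big(\mu_0\sigma+(1-\mu)\sigma_0\big)}{\mu_0(1-\mu)-\sigma_0\sigma},$$
*where the denominator is assumed nonzero. The iterates (7) are uniquely defined and converge to $\theta_{\rm PO}$ from every initialization if and only if $|\mu|<1+\lambda^*$.*

The condition holds, for example, when $|\mu|<1$ and the denominator is positive. The original statement omits it, and the original proof checks only that $\theta_{\rm PO}$ solves the fixed-point equation. Two examples show what can go wrong. For $(\mu,\mu_0,\sigma,\sigma_0)=(-3,1,1,1)$ we have $\lambda^*=5/3$, and each round multiplies $\theta_t-\theta_{\rm PO}$ by $-9/8$. For $(0,1,1,2)$ we have $\lambda^*=-3$, and the objective in (7) is unbounded below.

Next we remove the sampling error of Theorem 3.2.

**Theorem 4.2** (Mean shifts, with regularization). *In model (4) with $\mu<1$, Reg-R-ERM converges to $\theta_{\rm PS}$ from every initialization in each of the following cases.*

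1. *$N_t\to\infty$, and $\lambda_t=\lambda\ge0$ is any constant with $2\lambda+1+\mu>0$. Such constants always exist, and every $\lambda\geq 0$ qualifies if $|\mu|<1$.*
2. *$\lambda_t=t$ and $tN_t\to\infty$. This includes every sequence of batch sizes $N_t\ge1$.*

Both parts hold for the same reason. The noise term in (6) becomes negligible compared with the difference of the two coefficients. For any $\varepsilon>0$, subtracting $\varepsilon$ from $V_t$ therefore eventually removes the noise from the recursion. The original proof instead reaches a separate weighted sum of past variances for each schedule, and asserts that it tends to zero. Our proof has no such sum to estimate, and it does not assume Gaussian noise.

Kabra and Patel state part 2 for $N_t=\omega(1/t^2)$. A batch contains at least one sample, so Theorem 4.2 covers every run of the algorithm. They also list $N_t=1/t$, which has a meaning if $N_t$ is treated as a real parameter in (6). Under that reading, the exact criterion is as follows.

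**Proposition 4.3** (Fractional sample sizes). *Let $\mu<1$, $\sigma_0\ne0$ and $\lambda_t=t$. Let $V_t\ge0$ satisfy (6) with arbitrary reals $N_t>0$. Then $V_t\to0$ if and only if $\sum_{i\le t}1/N_i=o(t^2)$.*

Thus $N_t=1/t$ fails for every $\mu<1$. For $\mu=0$ one sees this directly from $V_t=d\sigma_0^2(t+1)/(2t)$. The proposition is not used in the other proofs.

## 5 Related Work

**Performative prediction.** The framework is due to Perdomo et al. (2020). Miller et al. (2021) studied location-scale shifts and computed the stable and optimal models for $\mathcal D(\theta)=\mathcal N(\mu_0,\sigma^2\theta^2)$, a boundary case of Theorem 2.3. The five theorems above, including the value of $\lambda^*$ and both schedules, are due to Kabra and Patel (2024). We know of no later simplification of their proofs.

Mendler-Dünner et al. (2020) analyze stochastic gradient descent through a one-step inequality for the mean squared error, and (6) is its exact counterpart for quadratic loss. Drusvyatskiy and Xiao (2023) treat proximal point methods such as (5). These works allow general losses and give rates, under a sensitivity condition that reads $|\mu|<1$ in model (4). Theorem 4.2 allows every $\mu<1$. Cyffers et al. (2026) study optimal ridge penalties in performative regression, where negative penalties also arise.

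**Stochastic approximation and learning from averages.** With $\lambda_t=t$, iteration (5) is a Robbins–Monro (1951) scheme, and $\theta_t$ is the average of the batch means seen so far. Carlson (1968) proved that such averaging stabilizes the deterministic linear cobweb model. Bray and Savin (1986) studied least-squares learning in a stochastic version.

Theorem 4.2 can also be derived from (6) through general lemmas on perturbed recursions, in the tradition of Chung (1954); see Polyak (1987, Chapter 2) and Xu (2002). Subtracting $\varepsilon$ is a standard device from that literature, which we apply directly to (6). The two-square identity in Appendix B is the classical one of Diophantus and Brahmagupta. Our contribution is the reduction of the theorems to these elementary steps, together with the two corrections.

## 6 Conclusion

For linear shifts and quadratic losses, the bias–variance decomposition accounts for the suboptimality of retraining, and one scalar recursion accounts for its sampling error. Some questions lie beyond these arguments:

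- Theorem 2.3 relies on the risk being a squared Euclidean distance. For which other losses is $\mathrm{PR}(\theta_{\rm PS})/\mathrm{PR}(\theta_{\rm PO})$ bounded in terms of the slopes of the shift alone?
- Kabra and Patel ask for a regularizer that can be tuned without knowing the shift. Theorem 4.1 shows that estimating $\lambda^*$ is not always enough. What should an adaptive method do when $1+\lambda^*\le|\mu|$?

## A Proof of Theorem 2.2

Since $I-M$ is invertible, $\theta\mapsto b(\theta)$ is an affine change of coordinates. By (3), $\mathrm{PR}=\frac12\|b\|_A^2+\text{const}$. Its only minimizer and only stationary point is $b=0$, which is also the only stable point. ∎

## B Proof of Theorem 2.3

By (3), $2\,\mathrm{PR}=b^2+S^2$, and $\theta_{\rm PS}$ is the unique zero of $b(\theta)=(1-\mu)\theta-\mu_0$. Put $k=\sigma/(1-\mu)>0$. The affine function $S-kb$ has slope zero, so its square is everywhere equal to $S(\theta_{\rm PS})^2=2\,\mathrm{PR}(\theta_{\rm PS})$. The identity $(1+k^2)(b^2+S^2)=(S-kb)^2+(b+kS)^2$ therefore reads
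$$(1+k^2)\,\mathrm{PR}(\theta)=\mathrm{PR}(\theta_{\rm PS})+\tfrac12\big(b(\theta)+kS(\theta)\big)^2 .$$
The affine function $b+kS$ has positive slope, so it has exactly one zero. That zero is the unique minimizer $\theta_{\rm PO}$, and $(1+k^2)\,\mathrm{PR}(\theta_{\rm PO})=\mathrm{PR}(\theta_{\rm PS})=\frac12S(\theta_{\rm PS})^2$. This gives both the formula and the criterion for a positive gap. ∎

## C Proofs of Lemma 3.1 and Theorem 3.2

*Lemma 3.1.* The mean of batch $t$ is $\mu_0+\mu\theta_{t-1}+\xi_t$, where $\xi_t$ is $\sigma_0$ times an average of $N_t$ fresh copies of $z_0$. Thus $\xi_t$ is centered, is independent of $\theta_{t-1}$, and has $\mathbb E\|\xi_t\|^2=d\sigma_0^2/N_t$. Since $\mu_0=(1-\mu)\theta_{\rm PS}$, the first-order condition for (5) is
$$(\lambda_{t-1}+1)(\theta_t-\theta_{\rm PS})=(\lambda_{t-1}+\mu)(\theta_{t-1}-\theta_{\rm PS})+\xi_t .$$
Take expected squared norms. The cross term vanishes, leaving (6). ∎

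*Theorem 3.2.* Here (6) reads $V_t=\mu^2V_{t-1}+d\sigma_0^2/N$, with $V_0=\|\mu_0\|^2/(1-\mu)^2$. Summing a geometric series gives the formula. The recursion also shows that $V_t\ge d\sigma_0^2/N$ for all $t\ge1$. ∎

## D Proof of Theorem 4.1

Up to a constant, the objective in (7) is $\frac12(1+\lambda^*)\theta^2-m(\theta_{t-1})\theta$. It has a unique minimizer exactly when $1+\lambda^*>0$, and then $(1+\lambda^*)\theta_t=m(\theta_{t-1})$.

For every $\theta$ we have $\big(\mu_0\sigma+(1-\mu)\sigma_0\big)\theta=\mu_0S(\theta)+\sigma_0b(\theta)$. At $\theta_{\rm PO}$, Appendix B gives $\sigma S=-(1-\mu)b$. Hence
$$\lambda^*\theta_{\rm PO}=\frac{\mu_0\,\sigma S(\theta_{\rm PO})+\sigma_0\sigma\, b(\theta_{\rm PO})}{\mu_0(1-\mu)-\sigma_0\sigma}=-b(\theta_{\rm PO}),$$
that is, $(1+\lambda^*)\theta_{\rm PO}=m(\theta_{\rm PO})$. Subtracting this from the update gives
$$\theta_t-\theta_{\rm PO}=\frac{\mu}{1+\lambda^*}\,(\theta_{t-1}-\theta_{\rm PO}).$$
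This sequence tends to zero for every $\theta_0$ exactly when $|\mu|<1+\lambda^*$. ∎

## E Proof of Theorem 4.2

Let
$$\rho_t=\frac{\lambda_{t-1}+\mu}{\lambda_{t-1}+1},\qquad g_t=(\lambda_{t-1}+1)^2-(\lambda_{t-1}+\mu)^2=(1-\mu)(2\lambda_{t-1}+1+\mu).$$
In case 1, $g_t$ is a positive constant. In case 2, $g_t\sim2(1-\mu)t$. So $N_tg_t\to\infty$ in both cases.

Fix $\varepsilon>0$ and choose $T$ such that $d\sigma_0^2/N_t\le\varepsilon g_t$ for all $t>T$. Substituting this into (6) gives
$$V_t-\varepsilon\le\rho_t^2\,(V_{t-1}-\varepsilon)\qquad(t>T),$$
and therefore $V_t-\varepsilon\le(V_T-\varepsilon)\prod_{i=T+1}^t\rho_i^2$.

The product tends to zero. In case 1, $\rho_i^2$ is a constant below $1$, because $g_i>0$. In case 2, $0\le\rho_i=1-(1-\mu)/i\le e^{-(1-\mu)/i}$ for all large $i$, and the harmonic series diverges. Thus $\limsup_t V_t\le\varepsilon$ for every $\varepsilon>0$. ∎

## F Proof of Proposition 4.3

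Put $W_0=0$ and $W_t=d\sigma_0^2\,t^{-2}\sum_{i\le t}1/N_i$, so that $t^2W_t=(t-1)^2W_{t-1}+d\sigma_0^2/N_t$. We must show that $V_t\to0$ if and only if $W_t\to0$. Let $U_t=V_t-W_t$ and $h_t=(t-1+\mu)^2-(t-1)^2=O(t)$. Subtracting the recursion for $W_t$ from (6) gives
$$t^2U_t=(t-1)^2U_{t-1}+h_tV_{t-1}=(t-1+\mu)^2U_{t-1}+h_tW_{t-1}.$$

If $V_t\to0$, the first form telescopes to $t^2U_t=\sum_{i\le t}h_iV_{i-1}=o(t^2)$. Hence $W_t=V_t-U_t\to0$.

If $W_t\to0$, the second form is (6) for $U_t$, with last term $h_tW_{t-1}=o(t)$. For each $\varepsilon>0$, this term is eventually at most $\varepsilon g_t$. The argument of Appendix E does not use the sign of the sequence, so it gives $\limsup_t U_t\le0$. Since $0\le V_t=U_t+W_t$, we conclude that $V_t\to0$. ∎
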